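# Keep the code, mend the residual: a short proof of local identifiability for sparse coding with noise and outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding fits a dictionary to data by minimizing a non-convex, $\ell^1$-penalized least-squares cost. Gribonval, Jenatton and Bach proved that this cost has a local minimum near the dictionary that generated the data, allowing for overcompleteness, noise and outliers. We give a short, self-contained proof of their asymptotic and finite-sample theorems, under the same hypotheses and with the same explicit constants. Each signal keeps the code it has in the reference dictionary, and a small correction turns its residual into a dual certificate for nearby dictionaries. The increase in cost is then bounded below by an explicit polynomial, whose mean and fluctuations are easy to estimate. The proof also removes a factor $mp$ from the sufficient number of samples, where $m$ is the signal dimension and $p$ the number of atoms.

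## I. Introduction

Many classes of signals are well described by combinations of a few columns, or atoms, of a matrix called a dictionary. When no suitable dictionary is known in advance, a standard way to learn one is to minimize the average optimal value of the Lasso over a training set [3], [4].

**Dictionary identifiability.** Suppose that the training signals come from a reference dictionary $D^o$. Does the cost have a local minimum near $D^o$? Gribonval, Jenatton and Bach [1] showed that it does, for incoherent dictionaries and a broad class of bounded signal distributions. Their Theorem 1 treats the expected cost. Their Theorem 2 treats finite training sets containing outliers. The present paper reproves both.

**Contributions and related work.** Local identifiability was first studied for the noiseless, equality-constrained $\ell^1$ criterion, by Gribonval and Schnass [5] for bases and by Geng, Wang and Wright [6] for overcomplete dictionaries. Both use duality. The case of bases was later sharpened in [7], [8]. Schnass [9] analyzes a different criterion, and Dorrell [10] derives necessary conditions for local optimality of a nonnegative variant. We know of no proof of the theorems of [1] other than the original, which grew out of the preprint [2].

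That proof solves the Lasso in closed form at every dictionary $D$ near $D^o$. It must therefore follow inverse Gram matrices, pseudo-inverses and projectors as $D$ varies, both in expectation and uniformly over the sample. The lower bound used here contains no inverse that depends on $D$. Table I lists the resulting simplifications.

| Task | In [1] | Here |
|---|---|---|
| Handling the Lasso | Sign recovery and uniqueness at every nearby $D$; perturbation of the coherence | Signs at $D^o$ only; weak duality |
| Expected cost | Geodesic coordinates; three trace estimates; a two-support averaging lemma | Two covariance matrices; Cauchy–Schwarz |
| Finite samples | Lipschitz bounds for four matrix functions; Rademacher averages; Slepian's lemma for scalar and matrix processes | Concentration of one random vector |
| Outliers | An imported Lipschitz bound; a greedy expansion | Rescaling of one dual vector |

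*Table I. The two proofs, step by step.*

Several ingredients are borrowed. From [1] we take the comparison of a sphere with its center, the moments of a random support, the energy bound on outliers, and the use of the frame bound to control their residuals. The conclusion of [1] also proposes convex duality as a line of attack, without carrying it out. The Lasso dual is classical [11], and Lemma 2 is the usual calculation of Fuchs [12] and Tropp [13], which also appears in [1]. Mehta and Gray [14] showed that slack in the inactive dual constraints survives a perturbation of the dictionary. Rescaling a residual to make it dual feasible is standard in Lasso solvers [15]. Treating a quadratic loss as a linear function of a lifted variable is familiar from kernel PCA [16].

**Main contributions.**

1. We bound the increase in the Lasso value from below by an explicit polynomial in $D-D^o$ (Proposition 1).
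2. We deduce Theorems 1 and 2 of [1] in full. Apart from elementary facts, only the optimality conditions of the Lasso and McDiarmid's inequality are used without proof.
3. At confidence level $t$, we replace the factor $(mp+t)p^2$ in the sample size by $(1+t)p^2$. We also remove the sampling correction from both outlier conditions.

## II. Problem statement

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Matrices carry the Frobenius inner product, and pairs of matrices carry the sum of the two inner products. The sum of the Euclidean norms of the columns of $X$ is $\|X\|_{1,2}$. For an index set $J$, the matrix $D_J$ consists of the columns $d_j$ with $j\in J$, and $N_{JJ}$ is the corresponding principal submatrix of $N$. The pseudo-inverse of $D_J$ is $D_J^+$.

### A. Background material on sparse coding

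Let $\mathcal D$ be the set of $m\times p$ matrices with unit-norm columns. For $\lambda>0$ and $X=[x^1,\dots,x^n]$, define

$$
L_x(D,\gamma)=\tfrac12\|x-D\gamma\|^2+\lambda\|\gamma\|_1,\qquad
f_x(D)=\min_{\gamma\in\mathbb R^p}L_x(D,\gamma),\qquad
F_X(D)=\frac1n\sum_{i=1}^n f_{x^i}(D).
$$

Taking $\gamma=0$ gives

$$
0\le f_x(D)\le\tfrac12\|x\|^2. \tag{1}
$$

The minimum can thus be restricted to the compact set $\lambda\|\gamma\|_1\le\frac12\|x\|^2$, which shows that $f_x$ is continuous.

### B. Inliers and outliers

We use the model of [1]. Fix $D^o\in\mathcal D$. An *inlier* is a signal $x=D^o\alpha+\varepsilon$, where $\alpha$ is supported on a uniformly random $k$-element subset $J$ of $\{1,\dots,p\}$. Put $s=\operatorname{sign}(\alpha_J)$.

**Assumption A (Basic signal model).** There are constants $a,b,\sigma\ge0$ such that

$$
\mathbb E[\alpha_J\alpha_J^\top\mid J]=b^2I,\qquad
\mathbb E[\alpha_Js^\top\mid J]=aI,\qquad
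\mathbb E[ss^\top\mid J]=I,
$$

$$
\mathbb E[\varepsilon\alpha_J^\top\mid J]=\mathbb E[\varepsilon s^\top\mid J]=0,\qquad
\mathbb E[\varepsilon\varepsilon^\top\mid J]=\sigma^2I .
$$

**Assumption B (Bounded signal model).** Almost surely, $\min_{j\in J}|\alpha_j|\ge\underline\alpha>0$, $\|\alpha\|\le M$ and $\|\varepsilon\|\le M_\varepsilon$.

In [1], the constants $a$, $b^2$ and $M$ are written $\mathbb E|\alpha|$, $\mathbb E\alpha^2$ and $M_\alpha$. Note that $\mathbb E\|\alpha\|^2=kb^2$.

A training set $X=[X_{\rm in},X_{\rm out}]$ consists of $n_{\rm in}$ independent inliers and finitely many arbitrary vectors, the *outliers*.

### C. The dictionary: cumulative coherence and frame bounds

Set

$$
\mu=\max_{|J|\le k}\ \max_{j\notin J}\|D_J^{o\top}d_j^o\|_1,\qquad
G=D^{o\top}D^o,\qquad B=\|D^o\|_{\rm op}+1,\qquad q=\frac kp .
$$

Let $A^o\ge0$ be the lower frame bound of $D^o$, so that $A^o\|y\|^2\le\|D^{o\top}y\|^2$ for all $y\in\mathbb R^m$.

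## III. Main results

Both theorems involve the following quantities from [1]:

$$
\bar\lambda=\frac\lambda a,\qquad
C_{\min}=24\,\frac{a^2}{b^2}\,Bq\,\|G-I\|_F,\qquad
C_{\max}=\frac27\cdot\frac aM\,(1-2\mu).
$$

### A. Stable local identifiability

**Theorem 1 (Expected cost).** *Suppose that Assumptions A and B hold and that*

$$
\mu\le\tfrac14,\qquad k\le\frac{p}{16B^2},\qquad 0<\lambda\le\frac{\underline\alpha}{4}. \tag{2}
$$

*Let $r$ satisfy*

$$
C_{\min}\bar\lambda<r<C_{\max}\bar\lambda,\qquad
\frac{M_\varepsilon}{M}<\frac72\,(C_{\max}\bar\lambda-r). \tag{3}
$$

*Then $D\mapsto\mathbb Ef_x(D)$ has a local minimum $\hat D$ on $\mathcal D$ with $\|\hat D-D^o\|_F<r$.*

**Remark 1.** This is Theorem 1 of [1]. The statement there has two more hypotheses, equivalent to $C_{\min}<C_{\max}$ and $M_\varepsilon/M<\frac72(C_{\max}-C_{\min})\bar\lambda$. Their role is to ensure that some $r$ satisfies (3).

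### B. Robust finite sample results

For $r$ as in (3), define the margin

$$
\tau=qb^2\,r\,(r-C_{\min}\bar\lambda)>0 .
$$

**Theorem 2 (Finite samples and outliers).** *Under the hypotheses of Theorem 1, let $t>0$ and*

$$
n_{\rm in}>528^2\,(1+t)\,p^2\left(\frac{M^2}{kb^2}\right)^2\left(\frac{\bar\lambda}{r-C_{\min}\bar\lambda}\right)^2 . \tag{4}
$$

*With probability at least $1-e^{-t}$ over the inliers, the following holds. For every $X_{\rm out}$ such that*

$$
\frac{\|X_{\rm out}\|_F^2}{n_{\rm in}}\le\frac\tau4
\qquad\text{or}\qquad
\frac{\|X_{\rm out}\|_{1,2}}{n_{\rm in}}\le\frac{A^o\,\tau}{8p\lambda r}, \tag{5}
$$

*the function $F_X$ has a local minimum $\hat D$ on $\mathcal D$ with $\|\hat D-D^o\|_F<r$.*

**Remark 2 (This contains Theorem 2 of [1]).** Put $\nu=M_\varepsilon/M+\bar\lambda$ and $\eta=\sqrt{(mp+t)/n_{\rm in}}$. The original theorem asserts the same conclusion with probability at least $1-2e^{-t}$, for some absolute constants $C_0,C_1>0$, when

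$$
n_{\rm in}>C_0\,(mp+t)\,p^2\left(\frac{M^2}{kb^2}\right)^2\left(\frac{r+\nu+\nu^2}{r-C_{\min}\bar\lambda}\right)^2
$$

and one of the following conditions holds:

$$
\frac{\|X_{\rm out}\|_F^2}{n_{\rm in}}\le kb^2\left[\frac1{4p}\Big(1-\frac{C_{\min}\bar\lambda}{r}\Big)-C_1\eta\right]r^2,
$$

$$
\frac{\|X_{\rm out}\|_{1,2}}{n_{\rm in}}\le\frac{3\sqrt k\,kb^2}{a}\left[\frac1p\Big(1-\frac{C_{\min}\bar\lambda}{r}\Big)-C_1\eta\right]\frac r{\bar\lambda}\,\frac{(A^o)^{3/2}}{18p^{3/2}} .
$$

With $C_0=528^2$, the original sample size condition implies (4), because $\nu\ge\bar\lambda$.

The two outlier thresholds are largest when $C_1=0$. The first then equals $\tau/4$. The second equals the second threshold in (5) multiplied by $\frac43\sqrt{qA^o}$, and this factor is at most $\frac13$ because $qA^o\le qB^2\le\frac1{16}$. The original theorem therefore holds with $C_0=528^2$ and any $C_1\ge0$.

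## IV. Main steps of the analysis

The hypotheses of Theorem 1 are in force from now on, and statements about an inlier hold almost surely. Let

$$
\mathcal S=\{D\in\mathcal D:\|D-D^o\|_F=r\},\qquad \Delta=D-D^o .
$$

Suppose that a continuous function on $\mathcal D$ is strictly larger at every point of $\mathcal S$ than at $D^o$. Its minimum over the compact ball of radius $r$ is then attained at distance less than $r$, and is a local minimum on $\mathcal D$. Both $F_X$ and $\mathbb Ef_x$ are continuous, the latter by (1) and dominated convergence. So it suffices to compare their values on $\mathcal S$ with their values at $D^o$.

We first record some consequences of the hypotheses. The signal model and (2) give

$$
4\lambda\le\underline\alpha\le a\le b\le M/\sqrt k,\qquad\text{hence}\qquad
\bar\lambda\le\tfrac14,\quad\lambda\sqrt k\le\bar\lambda M. \tag{6}
$$

The noise condition in (3) can be rewritten as

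$$
M_\varepsilon+\tfrac72Mr<(1-2\mu)\lambda. \tag{7}
$$

Also, $p=\|D^o\|_F^2\le mB^2$, so $m\ge16$ by (2). Since $m\sigma^2\le M_\varepsilon^2$, it follows from (6) and (7) that

$$
r\le r\sqrt k\le\tfrac27\bar\lambda\le\tfrac1{14},\qquad \sigma\le\frac\lambda4\le\frac b{16}. \tag{8}
$$

### A. Weak duality

**Lemma 1.** *If $\|D^\top v\|_\infty\le\lambda$, then*

$$
f_x(D)\ge\langle v,x\rangle-\tfrac12\|v\|^2 .
$$

*If also $\langle v,D\beta\rangle=\lambda\|\beta\|_1$, the right-hand side equals $L_x(D,\beta)-\frac12\|x-D\beta-v\|^2$.*

*Proof.* For every $\gamma$ we have $\frac12\|x-D\gamma\|^2\ge\langle v,x-D\gamma\rangle-\frac12\|v\|^2$ and $\lambda\|\gamma\|_1\ge\langle v,D\gamma\rangle$. Adding these proves the first claim. Expanding the square proves the second. ∎

### B. The reference code

The symmetric matrix $G_{JJ}-I$ has absolute row sums at most $\mu\le\frac14$. Hence the singular values of $D^o_J$ lie in $[\sqrt3/2,\sqrt5/2]$, and $H=G_{JJ}^{-1}$ satisfies

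$$
0\prec H\preceq\tfrac43I,\qquad \|Hy\|_\infty\le\frac{\|y\|_\infty}{1-\mu}\quad\text{for all }y. \tag{9}
$$

Let $P=D^o_JHD_J^{o\top}$ be the orthogonal projector onto the range of $D^o_J$. To an inlier we attach a code $\beta$, supported on $J$, and its residual $u$:

$$
\beta_J=\alpha_J+H(D_J^{o\top}\varepsilon-\lambda s),\qquad
u=x-D^o\beta=(I-P)\varepsilon+\lambda D^o_JHs. \tag{10}
$$

Neither depends on $D$.

**Lemma 2.** *We have $\operatorname{sign}(\beta_J)=s$, $D_J^{o\top}u=\lambda s$, and*

$$
\|\beta\|\le\tfrac32M,\qquad \|u\|\le2\bar\lambda M\le\tfrac12M,\qquad
|\langle d^o_j,u\rangle|\le\lambda-\tfrac72Mr\quad(j\notin J).
$$

See Appendix A for the proof.

### C. A polynomial lower bound

When $D^o$ moves to $D$ and the code is kept, the residual becomes $u-\Delta\beta$. Its correlations with the active atoms become $D_J^\top(u-\Delta\beta)=\lambda s-e$, where

$$
e=D_J^\top\Delta\beta-\Delta_J^\top u. \tag{11}
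$$

We cancel the error $e$ by the shortest possible correction of the residual. The slack in Lemma 2 keeps the corrected vector dual feasible, and Lemma 1 then gives the following bound.

**Proposition 1.** *For every $D\in\mathcal S$,*

$$
f_x(D)-f_x(D^o)\ \ge\ \psi(D):=\tfrac12\|\Delta\beta\|^2-\langle u,\Delta\beta\rangle-\|e\|^2 .
$$

The details are in Appendix B.

### D. Expectation of the lower bound

Given $J$, the vectors $\beta$ and $u$ are linear in $(\alpha_J,s,\varepsilon)$. The mean of $\psi(D)$ is therefore determined by Assumption A. Appendix C estimates it.

**Proposition 2.** *For every $D\in\mathcal S$,*

$$
\mathbb E\psi(D)\ \ge\ \tfrac16\,qb^2\,r\big(r-\tfrac13C_{\min}\bar\lambda\big)\ \ge\ \frac\tau6 .
$$

### E. Proof of Theorem 1

By Propositions 1 and 2, $\mathbb Ef_x(D)-\mathbb Ef_x(D^o)\ge\tau/6>0$ for all $D\in\mathcal S$. ∎

### F. Proof of Theorem 2

**1) Concentration of a vector mean.** We use McDiarmid's inequality [17]: if a function $Z$ of $n$ independent variables changes by at most $c$ when any one variable is changed, then $\mathbb P(Z>\mathbb EZ+c\sqrt{nt/2})\le e^{-t}$.

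Let $\xi_1,\dots,\xi_n$ be independent copies of a Euclidean random vector $\xi$ with $\|\xi\|\le R$, and put $Z=\|\frac1n\sum_i\xi_i-\mathbb E\xi\|$. Then $\mathbb EZ^2\le R^2/n$, and we may take $c=2R/n$. So, with probability at least $1-e^{-t}$,

$$
Z\le\frac{R\,(1+\sqrt{2t})}{\sqrt n}\le R\sqrt{\frac{3(1+t)}n}. \tag{12}
$$

**2) Separating the signal from the dictionary.** For $D\in\mathcal S$, let $z=(\Delta/r,\ \Delta^\top\Delta/r^2)$, viewed as a vector. Then $\|z\|^2\le2$. Define a vector $g$, and a linear map $T$ with values in $\mathbb R^k$, by

$$
g=\big(-r\,u\beta^\top,\ \tfrac12r^2\beta\beta^\top\big),\qquad
T(Y,W)=r\big(D_J^{o\top}Y\beta-Y_J^\top u\big)+r^2(W\beta)_J .
$$

By (11) we have $e=Tz$. Hence

$$
\psi(D)=\langle g,z\rangle-\|Tz\|^2=\langle\xi,\Phi(D)\rangle,\qquad
\xi=(g,-T^\top T),\quad\Phi(D)=(z,zz^\top).
$$

The random vector $\xi$ does not depend on $D$. The vector $\Phi(D)$ is deterministic and has norm at most $\sqrt6$.

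By Lemma 2 and (8),

$$
\|T\|_{\rm op}\le\Big(\tfrac{\sqrt5}2\cdot\tfrac32+\tfrac12+\tfrac32r\Big)Mr\le\tfrac73Mr .
$$

Since $T$ has rank at most $k$, we have $\|T^\top T\|_F\le\sqrt k\,\|T\|_{\rm op}^2$. Using $\frac98+\frac{49}9<7$ and $r\sqrt k\le\frac27\bar\lambda$, we obtain

$$
\|\xi\|\le3\bar\lambda M^2r+\tfrac98M^2r^2+\tfrac{49}9\sqrt k\,M^2r^2\le5\bar\lambda M^2r .
$$

**3) Sample complexity.** Apply (12) to the vectors $\xi_i$ attached to the inliers, and note that $5\sqrt3\sqrt6<22$. By Cauchy–Schwarz and Propositions 1 and 2, with probability at least $1-e^{-t}$, every $D\in\mathcal S$ satisfies

$$
F_{X_{\rm in}}(D)-F_{X_{\rm in}}(D^o)\ \ge\ \frac\tau6-22\,\bar\lambda M^2r\sqrt{\frac{1+t}{n_{\rm in}}}\ >\ \frac\tau8 . \tag{13}
$$

The last inequality is exactly (4), since $22\cdot24=528$.

**4) Robustness to outliers.** On the event (13), it remains to show that

$$
\sum_{y\text{ outlier}}\big(f_y(D^o)-f_y(D)\big)\le\frac{n_{\rm in}\tau}8\qquad\text{for all }D\in\mathcal S, \tag{14}
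$$

since then $F_X(D)>F_X(D^o)$ on $\mathcal S$. Under the first condition in (5), this follows from (1).

Now assume the second condition. If $A^o=0$, all outliers vanish and (14) is trivial, so let $A^o>0$. For an outlier $y$, let $\gamma$ minimize $L_y(D^o,\cdot)$ and put $\rho=y-D^o\gamma$. The optimality conditions of the Lasso state that

$$
\|D^{o\top}\rho\|_\infty\le\lambda,\qquad \langle\rho,D^o\gamma\rangle=\lambda\|\gamma\|_1 .
$$

Thus $A^o\|\rho\|^2\le p\lambda^2$, and the identity in Lemma 1 gives $f_y(D^o)=\langle\rho,y\rangle-\frac12\|\rho\|^2$.

Put $\theta=r\|\rho\|/\lambda$. Then $\|D^\top\rho\|_\infty\le\lambda(1+\theta)$, so Lemma 1 applies at $D$ to $v=\rho/(1+\theta)$. As $\|v\|\le\|\rho\|$,

$$
f_y(D^o)-f_y(D)\le\langle\rho-v,y\rangle\le\theta\,\|\rho\|\,\|y\|\le\frac{p\lambda r}{A^o}\,\|y\| .
$$

Summing over the outliers gives (14). ∎

## V. Conclusion and discussion

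To compare the cost at $D$ with the cost at $D^o$, one needs only a code at $D^o$ and a dual feasible vector at $D$. Building the second from the first gives a polynomial bound, from which both theorems of [1] follow.

The sample complexity that [1] summarizes as $mp^3$ becomes $p^2$ in the same accounting. This removes the explicit dependence on the signal dimension, a possibility raised in the conclusion of [1]. Both summaries leave out the two ratios in (4), which may themselves depend on the dimensions. We do not claim that (4) is optimal.

The restrictions on coherence, overcompleteness and radius are those of [1]. Beyond bounding the singular values of $D^o_J$, coherence serves here only to prove Lemma 2, which concerns the single dictionary $D^o$. That lemma is the natural starting point for an extension to less sparse signals.

## Appendix

### A. Proof of Lemma 2

By (7), (9) and (10),

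$$
\|\beta-\alpha\|_\infty\le\frac{M_\varepsilon+\lambda}{1-\mu}\le2\lambda\le\frac{\underline\alpha}2 .
$$

So each $\beta_j$ with $j\in J$ has the sign of $\alpha_j$, and $|\beta_j|\le\frac32|\alpha_j|$. This gives $\|\beta\|\le\frac32M$.

The identity $D_J^{o\top}u=\lambda s$ is immediate from (10). The two summands of $u$ in (10) are orthogonal, so by (6), (7) and (9),

$$
\|u\|^2\le M_\varepsilon^2+\lambda^2s^\top Hs\le\lambda^2\big(1+\tfrac43k\big)\le4k\lambda^2\le(2\bar\lambda M)^2 .
$$

Finally, for $j\notin J$, (9) and (7) give

$$
|\langle d^o_j,u\rangle|\le M_\varepsilon+\lambda\|D_J^{o\top}d^o_j\|_1\|Hs\|_\infty
\le M_\varepsilon+2\mu\lambda\le\lambda-\tfrac72Mr .\qquad∎
$$

### B. Proof of Proposition 1

The smallest singular value of $D_J$ is at least $\frac{\sqrt3}2-\frac1{14}>\frac1{\sqrt2}$. So $D_J$ has full column rank and $\|D_J^+\|_{\rm op}\le\sqrt2$. Define the corrected residual

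$$
v=u-\Delta\beta+(D_J^+)^\top e .
$$

On the active atoms, $D_J^\top v=(\lambda s-e)+e=\lambda s$. Since $\operatorname{sign}(\beta_J)=s$, this also gives $\langle v,D\beta\rangle=\lambda\|\beta\|_1$.

For the inactive atoms, substitute (11) to get

$$
v-u=-(I-D_JD_J^+)\Delta\beta-(D_J^+)^\top\Delta_J^\top u .
$$

Since $I-D_JD_J^+$ is an orthogonal projector, Lemma 2 gives $\|v-u\|\le r\|\beta\|+\sqrt2\,r\|u\|\le\frac52Mr$. Hence, for $j\notin J$,

$$
|\langle d_j,v\rangle|\le|\langle d^o_j,u\rangle|+r\|u\|+\|v-u\|
\le\lambda-\tfrac72Mr+\tfrac12Mr+\tfrac52Mr\le\lambda .
$$

Both hypotheses of Lemma 1 therefore hold, and

$$
f_x(D)\ge L_x(D,\beta)-\tfrac12\|(D_J^+)^\top e\|^2\ge L_x(D,\beta)-\|e\|^2 .
$$

Combining this with $f_x(D^o)\le L_x(D^o,\beta)$ yields

$$
f_x(D)-f_x(D^o)\ge\tfrac12\|u-\Delta\beta\|^2-\tfrac12\|u\|^2-\|e\|^2=\psi(D).\qquad∎
$$

### C. Proof of Proposition 2

An index belongs to $J$ with probability $q$, and two distinct indices both belong to $J$ with probability at most $q^2$. So, for any fixed $p\times p$ matrix $N$,

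$$
\mathbb E\|\Delta_J\|_F^2=qr^2,\qquad
\mathbb E\|N_{JJ}\|_F^2\le q\sum_jN_{jj}^2+q^2\|N\|_F^2 . \tag{15}
$$

We also use that $D$ and $D^o$ have spectral norm at most $B$.

**Two covariances.** From (10), Assumption A and $(I-P)D^o_J=0$,

$$
\Sigma:=\mathbb E[\beta_J\beta_J^\top\mid J]=b^2I-2\lambda aH+\lambda^2H^2+\sigma^2H,
$$

$$
\mathbb E[u\beta_J^\top\mid J]=D^o_JK,\qquad K:=\lambda aH-\lambda^2H^2 .
$$

By (6) and (8), $2\lambda a\ge8\lambda^2\ge\frac43\lambda^2+\sigma^2$ and $\lambda a\le b^2/4$. With (9), these give

$$
\Sigma\preceq b^2I,\qquad \Sigma+K=b^2I-\lambda aH+\sigma^2H\succeq\tfrac23b^2I. \tag{16}
$$

**The first two terms of $\psi$.** Let

$$
\Gamma=D^\top D-G=D^\top\Delta+\Delta^\top D^o=D^{o\top}\Delta+\Delta^\top D^o+\Delta^\top\Delta .
$$

Then $\|\Gamma\|_F\le2Br$, and $\Gamma$ has zero diagonal because all atoms have unit norm. Since $K$ is symmetric,

$$
\begin{aligned}
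\mathbb E\big[\tfrac12\|\Delta\beta\|^2-\langle u,\Delta\beta\rangle\ \big|\ J\big]
&=\tfrac12\langle\Sigma,\Delta_J^\top\Delta_J\rangle-\langle K,D_J^{o\top}\Delta_J\rangle\\
&=\tfrac12\langle\Sigma+K,\Delta_J^\top\Delta_J\rangle-\tfrac12\langle K,\Gamma_{JJ}\rangle .
\end{aligned} \tag{17}
$$

By (15) and (16), the first term on the last line has mean at least $\frac13qb^2r^2$.

In the second term we may subtract any multiple of $I$ from $K$, as $\Gamma$ has zero diagonal. We have

$$
K-\lambda(a-\lambda)I=\lambda\,(I-G_{JJ})\,H\,\big(aI-\lambda(H+I)\big).
$$

The last factor has its eigenvalues in $[0,a]$, so the Frobenius norm of this matrix is at most $\frac43\lambda a\|G_{JJ}-I\|_F$. Use Cauchy–Schwarz, and apply (15) to the zero-diagonal matrices $G-I$ and $\Gamma$. This gives

$$
\tfrac12\big|\mathbb E\langle K,\Gamma_{JJ}\rangle\big|
\le\tfrac23\lambda a\cdot q\|G-I\|_F\cdot2qBr
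=\tfrac1{18}\,qb^2\,r\,C_{\min}\bar\lambda . \tag{18}
$$

**The last term of $\psi$.** Let $N$ be $D^\top\Delta$ or $\Delta^\top D^o$. In both cases $\|N\|_F\le Br$ and $|N_{jj}|=\frac12\|d_j-d^o_j\|^2$. So (15), (2) and (8) give

$$
\mathbb E\|N_{JJ}\|_F^2\le qr^2\big(\tfrac14r^2+qB^2\big)\le qr^2\big(\tfrac1{784}+\tfrac1{16}\big)\le\tfrac1{15}qr^2 . \tag{19}
$$

By (10) and (11),

$$
e=(D^\top\Delta)_{JJ}\,\beta_J-(\Delta^\top D^o)_{JJ}\,\lambda Hs-\Delta_J^\top(I-P)\varepsilon .
$$

Given $J$, the vectors $\beta_J$, $\lambda Hs$ and $(I-P)\varepsilon$ have second-moment matrices

$$
\Sigma\preceq b^2I,\qquad \lambda^2H^2\preceq(b/3)^2I,\qquad \sigma^2(I-P)\preceq(b/16)^2I .
$$

The triangle inequality in $L^2$, together with (15) and (19), now gives

$$
\mathbb E\|e\|^2\le qb^2r^2\Big(\frac1{\sqrt{15}}+\frac1{3\sqrt{15}}+\frac1{16}\Big)^2\le\tfrac16\,qb^2r^2, \tag{20}
$$

because the sum in parentheses is less than $0.407<1/\sqrt6$.

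Combining (17), (18) and (20),

$$
\mathbb E\psi(D)\ge qb^2\,r\,\Big(\frac r3-\frac{C_{\min}\bar\lambda}{18}-\frac r6\Big)
=\tfrac16\,qb^2\,r\big(r-\tfrac13C_{\min}\bar\lambda\big).\qquad∎
$$
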